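# Spurious Local Minima of Log-Sum Minimization: A Sharp Isometry Threshold and Lower Bounds for Every Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shen, Fang and Li proved that a $K$-sparse signal $x$ is the global minimizer of $\sum_i\log(|z_i|+\epsilon)$ subject to $Az=Ax$ when $\delta_{3K}<1$ and $\epsilon$ is small. We study how far this guarantee extends to all local minimizers. For each restricted isometry bound of order at least $2K$, we determine, to within an additive 1, the largest $\|x\|_1/\epsilon$ for which the bound excludes local minimizers other than $x$. For every $m\times n$ matrix, such a spurious minimizer exists once the nonzero entries of $x$ have magnitude at least $m\epsilon$, unless all null vectors vanish on the support of $x$. Apart from that degenerate case, spurious minimizers exist whenever the Shen–Fang–Li condition holds. Finally, let $m<n$ and $2\le R\le n/K$. Excluding spurious minimizers for all $K$-sparse signals with $\|x\|_1\le KR\epsilon$ takes $\Theta(KR\log(n/K)/\log R)$ Gaussian measurements, and no matrix saves more than a factor $O(\log R)$.**

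***Index Terms*—Compressed sensing, log-sum minimization, lower bounds, spurious local minima.**

## I. Introduction

Compressed sensing seeks to reconstruct a vector $x\in\mathbb R^n$ with at most $K$ nonzero entries from $Ax$, where $A\in\mathbb R^{m\times n}$ and $m<n$. Guarantees are commonly stated through the restricted isometry constant $\delta_s$ [1], the least $\delta$ such that

$$(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2 \tag{1}$$

for all $s$-sparse $v$. A popular nonconvex decoder is

$$\min_z\ \sum_{i=1}^n\log(|z_i|+\epsilon)\quad\text{s.t.}\quad Az=Ax, \tag{2}$$

with $\epsilon>0$. It is usually attacked by the reweighted iteration [2]

$$z^{k+1}\in\arg\min_u\ \sum_{i=1}^n\frac{|u_i|}{|z_i^k|+\epsilon}\quad\text{s.t.}\quad Au=Ax. \tag{3}$$

Let $x_{\min}$ be the smallest nonzero magnitude in $x$. Shen, Fang and Li [3] showed that $x$ is the global minimizer of (2) if $\delta_{3K}<1$ and $x_{\min}/\epsilon$ exceeds an explicit bound. They also noted that (3) tends in practice to stop at wrong local minima when $\epsilon$ is small. The natural strengthening of their theorem would say that $x$ is the only *local* minimizer. This paper determines the limits of such a strengthening.

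In the limiting case $\epsilon=0$, every basic feasible solution is a local minimizer (cf. [4]). For $\epsilon>0$, the closest rigorous result we know is that of Chen and Gu [5] on weakly convex penalties. Applied to (2), their convergence guarantee needs the $\ell_1$ null space property and a starting point within Euclidean distance at most $2\epsilon/5$ of $x$. The theory of Loh and Wainwright [6] uses the curvature of a loss function to offset the concavity of the penalty, and (2) has no such term. Morita, Ricci-Tersenghi and Ohzeki [7] study metastable states for (2) with Gaussian matrices by the replica method and state evolution.

Sharp isometry thresholds are known for neighboring problems. Cai and Zhang [8] proved that $\delta_{tK}<\sqrt{(t-1)/t}$ is sharp for $\ell_1$-minimization when $t\ge4/3$. The counterexamples for $t=2$ are due to Davies and Gribonval [9], and they also defeat reweighting started from the $\ell_1$ solution. Sharp thresholds for spurious minima are known in factorized low-rank recovery [10], [11]. We obtain the corresponding threshold for (2). It is a curve relating $\delta_{tK}$ to $\|x\|_1/\epsilon$, with the Cai–Zhang constant as its endpoint. We then prove lower bounds that assume no isometry property.

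## II. Conditions for the Absence of Spurious Minimizers

A local minimizer of (2) other than $x$ is called *spurious*. A feasible point is *stationary* if the objective has a nonnegative directional derivative along every null vector of $A$. Logarithms are natural. For $t\ge2$ and $0<\delta<1$, define

$$R^*(t,\delta)\triangleq\frac{t(1+\delta)}{2\delta}-\begin{cases}2,&\delta\le1/2,\\[4pt] \dfrac1{2\delta(1-\delta)},&\delta\ge1/2.\end{cases} \tag{4}$$

**Theorem 1:** Let $K\ge1$ and $tK\ge2K$ be integers, let $0<\delta<1$, and write $R^*=R^*(t,\delta)$.

(a) Suppose $tK\le n$, $\delta_{tK}\le\delta$, and $x$ is $K$-sparse with $\|x\|_1/\epsilon<KR^*$. Then $x$ is the only stationary point of (2), and (3) converges to $x$ from every starting point.

(b) Suppose $R>0$ and $KR\ge KR^*+1$. Then there are a matrix with $\delta_{tK}\le\delta$ and a signal with $K$ nonzero entries, all equal to $R\epsilon$, for which (2) has a spurious minimizer.

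*Remark 1:* At the order $3K$ used in [3], the threshold is

$$R^*(3,\delta)=\frac{3-\delta}{2\delta}\quad(\delta\le\tfrac12),\qquad R^*(3,\delta)=\frac{2-3\delta^2}{2\delta(1-\delta)}\quad(\delta\ge\tfrac12).$$

As $\delta$ grows, the condition of [3] asks for a smaller $\epsilon$, whereas excluding spurious minimizers asks for a larger one. In general, $R^*>0$ exactly when $\delta<\sqrt{(t-1)/t}$. In that range $x$ is the unique global minimizer for every $\epsilon$ [8], [12], so the spurious minimizers in (b) are not global.

The next result shows that spurious minimizers are not confined to specially built matrices.

**Theorem 2:** Let $A$ be any $m\times n$ matrix and $x$ any nonzero vector. Suppose some null vector of $A$ has a nonzero entry on the support of $x$. If $x_{\min}\ge m\epsilon$, then (2) has a spurious minimizer.

*Remark 2:* The null vector assumption holds for all $x\ne0$ if each column of $A$ lies in the span of the others, as it does for almost every matrix with $m<n$. The condition of [3, Theorem 1] implies

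$$x_{\min}/\epsilon>8K(J-1)^2,\qquad J=\lceil (n-K)/(2K)\rceil .$$

If $m<n$ and $\delta_{3K}<1$, then $n>3K$. Hence $J\ge2$ and $8K(J-1)^2\ge(2J+1)K\ge n>m$. Theorem 2 therefore applies to every instance covered by [3] that meets the null vector assumption.

To count measurements, call $A$ *$(K,R)$-benign* if (2) has no spurious minimizer for any $K$-sparse $x$ with $\|x\|_1\le KR\epsilon$. By scaling, this property does not depend on $\epsilon$.

**Theorem 3:** Let $m<n$ and $2\le R\le n/K$, and put

$$M\triangleq\frac{KR\log(n/K)}{\log R}.$$

(a) Every $(K,R)$-benign $m\times n$ matrix satisfies $m>KR$ and $m\ge M/(163\log R)$.

(b) There are absolute constants $c,C>0$ such that an $m\times n$ matrix with independent $N(0,1)$ entries is, with probability at least $1-2e^{-cm}$, $(K,R)$-benign if $m\ge CM$, and not $(K,R)$-benign if $m\le cM$.

*Remark 3:* With $O(K\log(n/K))$ Gaussian measurements, the global minimizer is exact for all $K$-sparse signals and all $\epsilon$ [1], [12]. Removing the other local minimizers multiplies this count by $R/\log R$. By (a), Gaussian matrices are optimal in order when $R$ is bounded or is at least a fixed power of $n/K$. In between, a gap of at most $O(\log R)$ remains.

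*Remark 4:* Every spurious minimizer traps (3) from an open set of starting points, as shown below. Our lower bounds thus rule out guarantees that hold for all initializations at a fixed $\epsilon$. They do not say that a particular initialization, or a decreasing sequence of values of $\epsilon$, must fail.

## III. Proof of Theorem 1

In all proofs we rescale so that $\epsilon=1$, and write

$$F(z)\triangleq\sum_i\log(1+|z_i|),\qquad G(z)\triangleq\sum_i\frac{|z_i|}{1+|z_i|}.$$

The function $F$ is coercive and subadditive. Moreover, $G(z)\le F(z)\le\|z\|_1$ and $\frac{d}{d\sigma}F(e^\sigma z)=G(e^\sigma z)$. The vector $h_T$ agrees with $h$ on $T$ and is zero elsewhere.

Put $r=t-1$ and $\theta=2\delta/(1+\delta)\in(0,1)$, and define

$$\rho(\beta)\triangleq\frac r\theta+\frac{1-\theta}{\theta\beta^2}-\frac1\beta,\qquad0<\beta\le1.$$

This is a quadratic in $1/\beta$, minimized at $1/\beta=\max\{1,\delta/(1-\delta)\}$. Substitution gives

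$$R^*=\min_{0<\beta\le1}\rho(\beta)\le\rho(1)=t/\theta-2. \tag{5}$$

Part (a) rests on the following property of null vectors.

**Lemma 1:** Let $\delta_{tK}\le\delta$, let $h\ne0$ be a null vector, and let $|T|=K$. There is $\tau>0$ such that the nonzero vector $y=(\min\{|h_i|,\tau\})_{i\notin T}$ satisfies

$$\mu^2\Big(\frac1\theta-1\Big)\|h_T\|_2^2+\mu(2-\mu)\|y\|_2^2\le\frac{\theta\|y\|_1^2}{rK}\qquad\forall\mu\in[0,2]. \tag{6}$$

*Proof:* See Appendix I. ■

*Part (a).* Suppose $z=x+h$ is stationary with $h\neq0$, and let $T_0$ be the support of $x$. Consider the derivative of $F$ at $z$ in the direction $-h$. The coordinates outside $T_0$ contribute $-G(h_{T_0^c})$. A coordinate $i\in T_0$ contributes at most $|h_i|$. Its contribution is negative if $|h_i|>|x_i|$, since $z_i$ then has the sign of $h_i$. Stationarity therefore gives

$$G(h_{T_0^c})\le\min\{\|h_{T_0}\|_1,\|x\|_1\}.$$

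In particular $x\ne0$. The inequality persists if $T_0$ is replaced by the set $T$ of the $K$ largest magnitudes in $h$. If $\|h_T\|_1>\|x\|_1$, we scale $h$ down until these norms are equal, which only lowers the left side. We obtain a null vector with

$$G(h_{T^c})\le\|h_T\|_1=KR\quad\text{for some }0<R<R^*. \tag{7}$$

Apply Lemma 1. We have $\|h_T\|_2^2\ge KR^2$ and $y_i\le R$, so

$$\beta\triangleq\frac{\|y\|_2^2}{R\|y\|_1}\in(0,1].$$

By Cauchy–Schwarz, $\|y\|_1^2\le G(y)(\|y\|_1+\|y\|_2^2)$. Since $G(y)\le KR$ by (7), this gives $\|y\|_1\le KR(1+\beta R)$. Dividing (6) by $\|y\|_1^2$ and inserting these bounds, we get

$$\mu^2\Big(\frac1\theta-1\Big)+\mu(2-\mu)\beta(1+\beta R)\le\frac{\theta(1+\beta R)^2}{r}\qquad\forall\mu\in[0,2]. \tag{8}$$

Let $\mu_\beta=\theta(1/\beta+R)/r$. The inequality in (8) at $\mu=\mu_\beta$, divided by $\mu_\beta^2$, reads

$$\frac1\theta-1-\beta(1+\beta R)+\frac{r\beta^2}{\theta}\le0,$$

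that is, $R\ge\rho(\beta)$. If $\mu_\beta\le2$, this contradicts $R<R^*$.

Suppose instead that $\mu_\beta>2$. By (5), $\mu_1=\theta(1+R)/r<t/r\le2$, so $\mu_{\beta'}=2$ for some $\beta'\in(\beta,1)$. At $\mu=2$, the inequality in (8) stays true when $\beta$ is increased to $\beta'$. Hence $R\ge\rho(\beta')$, again a contradiction.

Thus no point other than $x$ is stationary. A global minimizer exists and is stationary, so it equals $x$.

It remains to treat (3). Let $Q_z(u)=\sum_i|u_i|/(1+|z_i|)$. This convex function has the same directional derivatives at $z$ as $F$, so a feasible $z$ is stationary exactly when it minimizes $Q_z$ over the feasible set. By concavity of the logarithm, for $k\ge1$ and every feasible $u$,

$$F(z^{k+1})-F(z^k)\le Q_{z^k}(u)-Q_{z^k}(z^k).$$

Taking $u=z^k$ shows that $F(z^k)$ converges and that the iterates are bounded. Passing to a limit shows that every cluster point is stationary. Hence $z^k\to x$.

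*Part (b).* As in [8], [9], we use a one-dimensional null space. Choose $\beta\in(0,1]$ with $\rho(\beta)=R^*$, and let $N$ be the largest integer less than $K(1/\beta+R)$. Let $h\in\mathbb R^{K+N}$ equal $-R$ on a set $T$ of size $K$ and $\beta R$ elsewhere. Since $R-1/K\ge\rho(\beta)$,

$$\frac{\|h\|_2^2}{KR^2}\ge1+\beta+\Big(R-\frac1K\Big)\beta^2\ge\frac{1+r\beta^2}{\theta}.$$

Any set of at most $tK$ entries of $h$ has squared norm at most $KR^2(1+r\beta^2)\le\theta\|h\|_2^2$. In particular $n=K+N>tK$. Choose an $(n-1)\times n$ matrix with

$$A^{\mathsf T}A=(1+\delta)\big(I-hh^{\mathsf T}/\|h\|_2^2\big).$$

Since $(1+\delta)(1-\theta)=1-\delta$, it satisfies $\delta_{tK}\le\delta$.

Take $x=-h_T$ and $z=h_{T^c}$. The feasible set is the line $z+\mathbb Rh$, and the derivatives of $F$ at $z$ along $\pm h$ are $KR\pm G(z)$. Both are positive, because $G(z)=N\beta R/(1+\beta R)<KR$. So $z$ is a spurious minimizer. ■

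We also justify Remark 4. The function $F$ is strictly concave on an initial segment of every ray. At a local minimizer $z$, its derivative along every nonzero null vector must therefore be positive. By compactness, the same holds at $z$ for $Q_{z'}$ whenever $z'$ is near $z$. Thus (3) maps a neighborhood of $z$ to $z$.

## IV. Proof of Theorem 2

Let $T$ be the support of $x$, and set

$$U\triangleq\{z:\ Az=Ax,\ \ z_ix_i\le0\text{ for some }i\in T\}.$$

This set is closed and excludes $x$. It is nonempty by the assumption on null vectors. Let $z$ minimize $F$ over $U$.

No nonzero null vector $d$ is supported in the support of $z$. Otherwise $z\pm\eta d\in U$ for small $\eta$, and strict concavity would make one of these two points better than $z$. Hence $\|z\|_0\le m$ and

$$G(z)<m\le x_{\min}. \tag{9}$$

We claim that $z$ is a local minimizer on the whole feasible set. Only nearby points $z'\notin U$ need attention. If such points exist arbitrarily close to $z$, then $z_j=0$ for some $j\in T$.

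Follow the ray $z(\eta)=x+(1+\eta)(z'-x)$, $\eta\ge0$. Its $j$th coordinate vanishes at $\eta=z'_j/(x_j-z'_j)$. So the ray first meets $U$ at some $\eta_0$ that tends to zero as $z'\to z$. For $0\le\eta<\eta_0$, the coordinates in $T$ have the signs of $x$, and

$$(1+\eta)\frac{d}{d\eta}F(z(\eta))=G(z(\eta))-\sum_{i\in T}\frac{|x_i|}{1+|z_i(\eta)|}\le G(z(\eta))-\frac{|x_j|}{1+|z_j(\eta)|}.$$

As $z'\to z$, the right side tends uniformly to $G(z)-|x_j|$, which is negative by (9). For $z'$ close to $z$ we conclude that $F(z')\ge F(z(\eta_0))\ge F(z)$. ■

## V. Proof of Theorem 3

For the lower bounds we choose the signal and its spurious minimizer together.

**Lemma 2:** Let $|T|=K$, and let $h$ minimize $F(h_{T^c})$ among null vectors with $\|h_T\|_1=KR$. If $G(h_{T^c})<KR$, then $A$ is not $(K,R)$-benign.

*Proof:* Put $x=-h_T$ and $z=h_{T^c}$, so that $z\ne x$ is feasible. Let $d$ be a small null vector, $z'=z+d$, and $\gamma=\|h_T+d_T\|_1/(KR)$. Then $|\gamma-1|\le\|d_T\|_1/(KR)$, and $(h+d)/\gamma$ is a competitor of $h$. As $d\to0$,

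$$F(z)\le F(z'_{T^c}/\gamma)\le F(z'_{T^c})+\Big(\frac{G(z)}{KR}+o(1)\Big)\|d_T\|_1 .$$

On the other hand, $F(z'_T)=(1-o(1))\|d_T\|_1$. So $F(z)\le F(z')$ for small $d$. ■

By coercivity, the minimizer in Lemma 2 exists whenever some null vector is nonzero on $T$.

*Part (a).* Let $A$ be benign, and let $j$ lie in the support of a nonzero null vector. Theorem 2 applied to $x=KR\,e_j$ gives $m>KR$.

For the second bound we combine Lemma 2 with the packing argument of [13]. Put

$$N=K\lceil R/(16\log R)\rceil,\qquad\text{so that } K\le N\le KR/2.$$

There are at least $(n/(4N))^{N/2}$ subsets of $\{1,\dots,n\}$ of size $N$ whose pairwise intersections have size less than $N/2$ [14, Lemma 10.12]. We claim that their indicator vectors are more than $K/10$ apart in the quotient of $\ell_1^n$ by $\ker A$.

Otherwise there is a null vector $h=u+w$, where $\|w\|_1\le K/10$ and $u$ has between $N$ and $2N$ nonzero entries, all $\pm1$. Choose $T$ of size $K$ in the support of $u$. Then $\gamma=KR/\|h_T\|_1\le10R/9$. For $R\ge2$ we have $\log(1+10R/9)\le\min\{0.6R,\,2\log R\}$, so

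$$F(\gamma h_{T^c})\le K\Big(1+\frac R{8\log R}\Big)\log(1+\gamma)+\frac{\gamma K}{10}\le KR\Big(0.6+\frac14+\frac19\Big)<KR.$$

The minimizer in Lemma 2 then has $G\le F<KR$ off $T$, a contradiction. This proves the claim.

The indicators lie in a ball of radius $N$ in a normed space of dimension at most $m$. Comparing volumes,

$$\Big(\frac n{4N}\Big)^{N/2}\le\Big(1+\frac{20N}K\Big)^m\le(1+10R)^m\le R^{5m}.$$

Hence $160m\ge KR\log(n/(2KR))/\log^2R$. Also $3m>3KR\ge KR\log(2R)/\log^2R$. Adding these inequalities gives $163m\ge M/\log R$.

*Part (b), sufficiency.* Take $t=\lceil2R\rceil$, $s=tK\le3KR$ and $\delta=1-1/R$. Then $R^*(t,\delta)>t-R\ge R$. By Theorem 1(a), it suffices that a multiple of $A$ has $\delta_s\le1-1/R$. This holds if all $m\times s$ submatrices have their singular values in $[R^{-1/4}\sqrt m,\,R^{1/4}\sqrt m]$.

Assume $m\ge96M$, so that $s\le m/2$. An $m\times s$ standard Gaussian matrix satisfies, for $u>0$,

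$$\Pr\{\sigma_{\max}>\sqrt m+\sqrt s+u\}\le e^{-u^2/2},\qquad \Pr\{\sigma_{\min}\le u\}\le\Big(\frac{e\sqrt m\,u}{m-s+1}\Big)^{m-s+1};$$

see [14, Theorem 9.26] and [15, Proposition A.3]. If $R$ is at least a suitable absolute constant $R_0$, each end of the required interval is violated with probability at most $R^{-m/16}$. There are at most $(en/s)^s\le(n/K)^{3KR}=R^{3M}$ submatrices. The failure probability is therefore at most $2R^{-m/32}$.

For $R<R_0$, take $C=96R_0$ and apply this conclusion at $R_0$. This is allowed because $n>m\ge CKR\ge KR_0$, and a $(K,R_0)$-benign matrix is $(K,R)$-benign.

*Part (b), necessity.* The bound $G\le F$ used in (a) loses a logarithm. The next lemma recovers it.

**Lemma 3:** Let $|T|=K\le s$, $R\ge2$ and $D\ge1$. Suppose that

(i) $\|Av\|_2\le\|v\|_2$ for all $s$-sparse $v$;

(ii) every $y\in\mathbb R^m$ equals $Au$ for some $u$ supported on $T^c$ with $\|u\|_1\le D\sqrt s\,\|y\|_2$.

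Then the minimizer in Lemma 2 satisfies $G(h_{T^c})\le C_D\,s\log R$, where $C_D$ depends only on $D$.

*Proof:* See Appendix II. ■

Let $m\le cM$ with $c\le1/4$. By (a) we may assume $m>KR$. With $\lambda=\log(n/K)$, this gives $\log R<c\lambda$ and

$$m/K\le2c\lambda R\le e^{2c\lambda}.$$

Thus $n/m\ge e^{\lambda/2}\ge4$. Put $T=\{1,\dots,K\}$ and $s=\max\{K,\lceil m/\lambda\rceil\}$.

There are at most $e^{2s\lambda}$ supports of size $s$. The bound on $\sigma_{\max}$ with $u=\sqrt{6s\lambda}$ shows that $A/(5\sqrt{s\lambda})$ satisfies (i), except with probability $e^{-m}$.

For (ii) we use the Gaussian quotient property [16], [14, Theorem 11.19]. It states that if $B$ is an $m\times n'$ standard Gaussian matrix with $n'\ge2m$, then, except with probability $e^{-m/100}$, every $y$ equals $Bu$ for some $u$ with

$$\|u\|_1\le\frac{34\|y\|_2}{\sqrt{\log(en'/m)}}.$$

Apply it to the columns outside $T$, for which $n'=n-K\ge2m$ and $\log(en'/m)\ge\lambda/2$. Then $A/(5\sqrt{s\lambda})$ satisfies (ii) with an absolute constant $D$. Lemma 3 yields

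$$G(h_{T^c})\le2C_D\max\{K\log R,\ cKR\}.$$

This is less than $KR$ if $c<1/(2C_D)$ and $R$ exceeds an absolute constant $R_1$. Lemma 2 then shows that $A$ is not benign. For $R\le R_1$, part (a) gives the same conclusion once $c<1/(163\log R_1)$. ■

## VI. Conclusions

An isometry bound of order at least $2K$ excludes spurious minimizers of (2) up to the threshold (4), which is sharp to within 1 in $\|x\|_1/\epsilon$. At the values of $\epsilon$ required in [3], spurious minimizers exist in all but a degenerate case. The number of measurements needed to exclude them uniformly is determined in order for Gaussian matrices, and to within a factor $O(\log R)$ for the best matrix. Whether a designed matrix can save that factor remains open.

## Appendix I: Proof of Lemma 1

We follow Cai and Zhang [8] in writing the tail of $h$ as an average of sparse vectors. We generate this average by pairwise randomized rounding [17], which also controls its variance under $A$.

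Since $\delta<1$, the vector $h$ has more than $tK$ nonzero entries. By continuity, there is $\tau>0$ with $\sum_{i\notin T}\min\{|h_i|/\tau,1\}=rK$, that is, $\|y\|_1=rK\tau$. Let

$$J=\{i\notin T:|h_i|\ge\tau\},\qquad S=T\cup J,\qquad w=h_{S^c}.$$

Then $\|w\|_\infty<\tau$ and $\|w\|_1=k\tau$, where $k=tK-|S|$ is an integer.

Starting from $w$, repeat the following step. If some magnitude lies strictly between $0$ and $\tau$, then at least two do. Transfer magnitude between two such entries, keeping their signs, until one reaches $0$ or $\tau$. Choose the direction of transfer at random so that the step has conditional mean zero.

After at most $n$ steps we reach a random vector $W$, supported on $S^c$, with $k$ nonzero entries of magnitude $\tau$ and $\mathbb EW=w$. The difference $\Delta=W-w$ is a sum of 2-sparse martingale increments. Their orthogonality and (1) give

$$\mathbb E\|A\Delta\|_2^2\le(1+\delta)\,\mathbb E\|\Delta\|_2^2. \tag{10}$$

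Define the $tK$-sparse random vectors

$$q=\frac\mu\theta h_S+W,\qquad p=\Big(\frac\mu\theta-\mu\Big)h_S+(1-\mu)W,$$

with means $\bar q$ and $\bar p$. Since $\bar q-\bar p=\mu h$, we have $A\bar q=A\bar p$. Consequently

$$\mathbb E\|Aq\|_2^2=\mathbb E\|Ap\|_2^2+\mu(2-\mu)\,\mathbb E\|A\Delta\|_2^2 .$$

Using (1), (10) and $\mu(2-\mu)\ge0$, we obtain

$$(1-\delta)\mathbb E\|q\|_2^2\le(1+\delta)\big(\|\bar p\|_2^2+\mathbb E\|\Delta\|_2^2\big).$$

Because $\mathbb E\|\Delta\|_2^2=\mathbb E\|q\|_2^2-\|\bar q\|_2^2$, this says that $\|\bar q\|_2^2-\|\bar p\|_2^2\le\theta\,\mathbb E\|q\|_2^2$. Expanding, with $\|W\|_2^2=\tau\|w\|_1$,

$$\mu^2\Big(\frac1\theta-1\Big)\|h_S\|_2^2+\mu(2-\mu)\|w\|_2^2\le\theta\tau\|w\|_1. \tag{11}$$

For $i\in J$, the inequalities $|h_i|\ge\tau$ and $(\mu-\theta)^2\ge0$ give

$$\mu^2(1/\theta-1)h_i^2\ge\mu(2-\mu)\tau^2-\theta\tau^2 .$$

Inserting this in (11) bounds the left side of (6) by $\theta\tau\|y\|_1=\theta\|y\|_1^2/(rK)$. ■

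## Appendix II: Proof of Lemma 3

The constants $C_1,C_2,\dots$ depend only on $D$. We first show that every $y$ equals $Au$ for some $u$ supported on $T^c$ with

$$F(u)\le C_1s\log^2(2+a),\qquad a\triangleq\|y\|_2/\sqrt s. \tag{12}$$

We use Maurey's sampling argument [18]. Given a nonzero residual $y'$ with $\|y'\|_2\le\|y\|_2$, choose $u'$ by (ii) with $Au'=y'$. Average $k=\lceil4D^2\rceil s$ independent vectors, each equal to $\|u'\|_1\operatorname{sgn}(u'_i)e_i$ with probability $|u'_i|/\|u'\|_1$. By (i), the columns of $A$ have norm at most 1. Hence some outcome $\tilde u$ satisfies

$$\|y'-A\tilde u\|_2\le\|u'\|_1/\sqrt k\le\|y'\|_2/2 .$$

The vector $\tilde u$ is $k$-sparse and $\|\tilde u\|_1\le Dsa\le ka$, so $F(\tilde u)\le k\log(1+a)$ by concavity.

Starting from $y$, at most $\lceil\log_2(2+a)\rceil$ such steps leave a residual of norm at most $\sqrt s$. By (ii), that residual has an exact representation with $F\le Ds$. Subadditivity proves (12).

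Let $z=h_{T^c}$, where $h$ is the minimizer in Lemma 2. By (i), $\|A(R\mathbf 1_T)\|_2\le R\sqrt s$. Representing this vector by (12) produces a competitor of $h$, so

$$F(z)\le C_2s\log^2R. \tag{13}$$

For $B\ge2$, let $z^{[B]}$ retain the entries of $z$ of magnitude at most $B$. Concavity gives $\|z^{[B]}\|_1\le BF(z^{[B]})$. Splitting the sorted entries into blocks of size $s$ and using (i), we get

$$\|Az^{[B]}\|_2\le\sqrt s\,B+\|z^{[B]}\|_1/\sqrt s\le\sqrt s\,B(1+\xi),\qquad\xi\triangleq F(z^{[B]})/s.$$

Choose $u$ by (12) with $Au=Az^{[B]}$. By minimality and subadditivity,

$$F(z)\le F(z-z^{[B]}+u)\le F(z)-F(z^{[B]})+F(u).$$

Therefore

$$\xi\le C_1\log^2\big(2B(1+\xi)\big)\le2C_1\log^2(2B)+\xi/2+C_3,$$

and it follows that

$$F(z^{[B]})\le C_4s\log^2B\qquad\forall B\ge2. \tag{14}$$

Put $B_j=2^{2^j}$, and let $j_0\ge0$ be the least index with $B_{j_0}\ge R$, so that $B_{j_0}\le R^2$. We bound $G(z)$ in three parts.

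- Entries of magnitude at most 2 contribute at most $F(z^{[2]})\le C_4s$.
- By (14), the number of entries with magnitude in $(B_j,B_{j+1}]$ is at most $F(z^{[B_{j+1}]})/\log B_j\le4C_4s\log B_j$. Summing over $j<j_0$ gives at most $8C_4s\log R$.
- By (13), at most $C_2s\log R$ entries have magnitude above $B_{j_0}$.

Each entry contributes less than 1 to $G(z)$, so $G(z)\le C_Ds\log R$. ■
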